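\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{An entrywise proof of a sufficient condition\\ for $k$-contraction in Lurie systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lurie system consists of a linear time-invariant plant in a loop with a static nonlinearity. Ofir, Ovseevich and Margaliot proved that, for a continuously differentiable nonlinearity, such a system is $k$-contractive if a Riccati inequality for compound matrices and one of two gain conditions hold with margins whose sum is positive. We give a more elementary proof of their theorem, with the same hypotheses, norm and rate. In coordinates adapted to the closed-loop Jacobian, only the top-left entry of the Riccati inequality is needed, and the theorem follows by adding three scalar inequalities. We also use these coordinates to bound the $k$-contraction rate of a networked system.
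\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{q\times n}$. Closing the loop around the plant
\[
\dot x=Ax+Bu,\qquad y=Cx,
\]
with the feedback $u=-\Phi(t,y)$ produces the Lurie system
\begin{equation}\label{eq:lurie}
\dot x=Ax-B\Phi(t,Cx).
\end{equation}
Absolute stability theory seeks separate conditions on the plant and on $\Phi$ that together make~\eqref{eq:lurie} stable \citep[Ch.~7]{khalil}. The same question can be asked for contraction, that is, exponential convergence of solutions to one another \citep{lohmiller}. Answers in terms of linear matrix inequalities were given, among others, by \citet{andrieu} and \citet{gokhale}.

A system with two equilibria cannot be contractive, but its flow may still shrink $k$-dimensional volumes. This property was studied by \citet{smith} and \citet{muldowney}, and developed under the name $k$-contraction by \citet{wu}. For time-invariant systems, $2$-contraction forces each bounded solution to approach some equilibrium \citep{li}. The usual test for $k$-contraction involves compound matrices of order $\binom nk$. For criteria of other kinds, see \citet{dalin}, \citet{cecilia} and \citet{matveev}.

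\citet{oom} extended the small-gain condition for contraction of~\eqref{eq:lurie} to every $k\leq n$. Their main result, Theorem~\ref{thm:main} below, combines an algebraic Riccati inequality for compounds, the $k$-ARI, with either of two gain conditions. A conference version contains the first of these conditions \citep{oomconf}. Their proof completes a matrix square and transfers its sign to the additive compound, using the spectrum of that compound. The resulting lemma is inserted twice into a chain of semidefinite inequalities of order $\binom nk$. The shortest earlier proof that we know is that of \citet[Thm.~1]{osm}, who also allow nonlinear plants and state-dependent metrics. They complete the square inside the chain, and require a similar second computation for the other gain condition.

Here we prove the theorem without such a chain. The earlier proofs change coordinates to make the metric Euclidean. This leaves the freedom of an orthogonal transformation, which we use to diagonalize the symmetric part of the \emph{closed-loop} Jacobian. The quantity to be bounded then becomes the sum of the first $k$ diagonal entries of the Jacobian. Each hypothesis bounds a sum of the same kind, and it remains to add these bounds. No matrix square is completed, no semidefinite inequality is lifted to compounds, and the two gain conditions are treated together.

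The theorem is due to Ofir, Ovseevich and Margaliot, and our tools are classical. The inequality $-2u^Tw\leq|u|^2+|w|^2$ underlies the usual small-gain argument, and the proofs above use its matrix form. The comparison of diagonal entries with eigenvalues goes back to \citet{schur}; see also \citet{fan}. We include its short proof. Measuring volume growth by $k$ diagonal entries in an orthonormal basis is standard in the dimension theory of attractors \citep[Ch.~V]{temam}. Our contribution is the reduction of the theorem to a single entry of the $k$-ARI.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $I$ is an identity matrix. The entries of $M$ are $M_{ij}$, and its singular values are $\sigma_1(M)\geq\sigma_2(M)\geq\cdots$, continued by zeros. A symmetric matrix $S$ has eigenvalues $\lambda_1(S)\geq\lambda_2(S)\geq\cdots$. We write $S\succ0$ [$S\preceq0$] if it is positive definite [negative semidefinite].

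Section~\ref{sec:prelim} collects the definitions. Section~\ref{sec:main} states the theorem, and Section~\ref{sec:proof} proves it. Section~\ref{sec:net} treats networked systems, and Section~\ref{sec:conc} closes the paper.

\section{Preliminaries}\label{sec:prelim}

The material in this section is standard; see \citet{muldowney} or \citet{tutorial}. Fix $k\in\{1,\dots,n\}$.

\subsection{Matrix compounds}

The \emph{multiplicative compound} $M^{(k)}$ is the matrix of all $k\times k$ minors of $M$, with row and column index sets in lexicographic order. It satisfies $I^{(k)}=I$, $(M^T)^{(k)}=(M^{(k)})^T$, and the Cauchy--Binet formula $(MN)^{(k)}=M^{(k)}N^{(k)}$. In particular, the multiplicative compound of an orthogonal matrix is orthogonal.

The \emph{additive compound} of $M\in\R^{n\times n}$ is
\[
M^{[k]}:=\frac{d}{d\varepsilon}(I+\varepsilon M)^{(k)}\Big|_{\varepsilon=0}.
\]
As a directional derivative of a polynomial map, it is linear in $M$. It commutes with transposition, and for invertible $T$ the Cauchy--Binet formula gives
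\begin{equation}\label{eq:sim}
(TMT^{-1})^{[k]}=T^{(k)}M^{[k]}(T^{(k)})^{-1}.
\end{equation}
The leading $k\times k$ minor of $I+\varepsilon M$ is $1+\varepsilon(M_{11}+\dots+M_{kk})+O(\varepsilon^2)$, so
\begin{equation}\label{eq:corner}
(M^{[k]})_{11}=M_{11}+\dots+M_{kk}.
\end{equation}
Likewise, the other diagonal entries of $M^{[k]}$ are the other sums of $k$ diagonal entries of $M$. If $M$ is diagonal, then so are $(I+\varepsilon M)^{(k)}$ and $M^{[k]}$.

\subsection{Matrix measures}

The matrix measure of the Euclidean norm is $\mu_2(N)=\frac12\lambda_1(N+N^T)$. It is unchanged by orthogonal similarity. For invertible $H$, the measure of the norm $z\mapsto|Hz|$ is $\mu_{2,H}(N)=\mu_2(HNH^{-1})$.

Suppose that $M+M^T$ is diagonal with non-increasing diagonal entries. Then $(M+M^T)^{[k]}$ is diagonal and its first diagonal entry is the largest, so for such $M$,
\begin{equation}\label{eq:diag}
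\mu_2(M^{[k]})=M_{11}+\dots+M_{kk}.
\end{equation}

A system with Jacobian $J(t,x)$ is \emph{$k$-contractive with rate $\eta>0$} in the norm $z\mapsto|Hz|$ if, along every solution $x(t)$, every $n\times k$ solution of $\dot X=J(t,x(t))X$ satisfies
\[
|HX^{(k)}(t)|\leq e^{-\eta t}|HX^{(k)}(0)|,\qquad t\geq0.
\]
This holds whenever $\mu_{2,H}(J^{[k]}(t,x))\leq-\eta$ for all $t,x$ \citep{wu}. Indeed, $X(t+\varepsilon)=(I+\varepsilon J)X(t)+o(\varepsilon)$, so $z:=X^{(k)}$ satisfies $\dot z=J^{[k]}z$, and hence $\frac{d}{dt}|Hz|^2\leq-2\eta|Hz|^2$.

\section{Main result}\label{sec:main}

Let $\Phi$ be continuously differentiable and put $J_\Phi:=\partial\Phi/\partial y$. System~\eqref{eq:lurie} has the Jacobian
\[
J(t,x)=A-BJ_\Phi(t,Cx)C.
\]

\begin{Theorem}[{\citealp[Thm.~1]{oom}}]\label{thm:main}
Let $k\in\{1,\dots,n\}$, $\eta_1,\eta_2\in\R$, and $P=Q^2$ with $Q\succ0$. Assume the $k$-ARI
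\begin{equation}\label{eq:ari}
\begin{aligned}
&P^{(k)}A^{[k]}+(A^{[k]})^TP^{(k)}+\eta_1P^{(k)}\\
&\qquad+Q^{(k)}\Big((QBB^TQ)^{[k]}+(Q^{-1}C^TCQ^{-1})^{[k]}\Big)Q^{(k)}\preceq0.
\end{aligned}
\end{equation}
Assume also that for every $t\geq0$ and $y\in\R^q$ the matrix $F=J_\Phi(t,y)$ satisfies at least one of the gain conditions
\begin{align}
\sum_{i=1}^k\lambda_i\big(Q^{-1}C^T(F^TF-I)CQ^{-1}\big)&\leq-\eta_2,\label{eq:gainC}\\
\sum_{i=1}^k\lambda_i\big(QB(FF^T-I)B^TQ\big)&\leq-\eta_2.\label{eq:gainB}
\end{align}
Then
\begin{equation}\label{eq:goal}
\mu_{2,Q^{(k)}}\big(J^{[k]}(t,x)\big)\leq-\frac{\eta_1+\eta_2}{2}\qquad\text{for all }t\geq0,\ x\in\R^n.
\end{equation}
Consequently, when $\eta_1+\eta_2>0$, system~\eqref{eq:lurie} is $k$-contractive with rate $(\eta_1+\eta_2)/2$ in the norm $z\mapsto|Q^{(k)}z|$.
\end{Theorem}

\begin{Remark}
Inequality~\eqref{eq:goal} concerns one point $(t,x)$ at a time. We may therefore verify it in coordinates that depend on this point. These coordinates are never differentiated and need not vary continuously, and the norm in the conclusion stays fixed. For the same reason, the choice between~\eqref{eq:gainC} and~\eqref{eq:gainB} may vary from point to point.
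\end{Remark}

\section{Proof of main result}\label{sec:proof}

We first recall Schur's inequality.

\begin{Lemma}\label{lem:schur}
Every symmetric $S\in\R^{n\times n}$ satisfies $\sum_{i=1}^kS_{ii}\leq\sum_{i=1}^k\lambda_i(S)$.
\end{Lemma}

\begin{proof}
Write $S=U\diag(\lambda_1,\dots,\lambda_n)U^T$ with $U$ orthogonal and $\lambda_j=\lambda_j(S)$. The weights $p_j:=\sum_{i=1}^kU_{ij}^2$ lie in $[0,1]$ and add up to $k$. Hence
\[
\sum_{i=1}^kS_{ii}-k\lambda_k=\sum_{j=1}^np_j(\lambda_j-\lambda_k)\leq\sum_{j=1}^k(\lambda_j-\lambda_k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $(t,x)$, and write $J=J(t,x)$ and $F=J_\Phi(t,Cx)$. Choose an orthogonal $V$ such that, with $T:=VQ$, the symmetric part of $TJT^{-1}$ is diagonal with non-increasing diagonal entries. Put
\[
\bar A:=TAT^{-1},\qquad \bar B:=TB,\qquad \bar C:=CT^{-1}.
\]
Let $a_i:=\bar A_{ii}$, let $b_i^T$ be the $i$th row of $\bar B$, and let $c_i$ be the $i$th column of $\bar C$. Since $V^{(k)}$ is orthogonal, \eqref{eq:sim} and~\eqref{eq:diag} give
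\begin{equation}\label{eq:mu}
\mu_{2,Q^{(k)}}(J^{[k]})=\mu_2\big((\bar A-\bar BF\bar C)^{[k]}\big)=\sum_{i=1}^k\big(a_i-b_i^TFc_i\big).
\end{equation}

Multiply~\eqref{eq:ari} by $(VQ^{-1})^{(k)}$ on the left and by its transpose on the right. By~\eqref{eq:sim}, it becomes $(\bar A+\bar A^T+\bar B\bar B^T+\bar C^T\bar C)^{[k]}+\eta_1I\preceq0$. We keep only the top-left entry, which by~\eqref{eq:corner} reads
\begin{equation}\label{eq:one}
\sum_{i=1}^k\big(2a_i+|b_i|^2+|c_i|^2\big)\leq-\eta_1.
\end{equation}

Conjugation by $V$ turns the matrix in~\eqref{eq:gainC} [in~\eqref{eq:gainB}] into $\bar C^T(F^TF-I)\bar C$ [into $\bar B(FF^T-I)\bar B^T$], whose diagonal entries are
\[
g_i:=|Fc_i|^2-|c_i|^2\qquad\big[\,g_i:=|F^Tb_i|^2-|b_i|^2\,\big].
\]
For whichever gain condition holds, Lemma~\ref{lem:schur} gives
\begin{equation}\label{eq:two}
\sum_{i=1}^kg_i\leq-\eta_2.
\end{equation}

Finally, $-2u^Tw\leq|u|^2+|w|^2$ with $(u,w)=(b_i,Fc_i)$ [with $(u,w)=(F^Tb_i,c_i)$] gives
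\begin{equation}\label{eq:three}
-2\sum_{i=1}^kb_i^TFc_i\leq\sum_{i=1}^k\big(|b_i|^2+|c_i|^2+g_i\big).
\end{equation}
Adding \eqref{eq:one}, \eqref{eq:two} and~\eqref{eq:three} leaves $2\sum_{i=1}^k(a_i-b_i^TFc_i)\leq-\eta_1-\eta_2$. By~\eqref{eq:mu}, this is~\eqref{eq:goal}. The assertion on $k$-contraction follows from the last paragraph of Section~\ref{sec:prelim}, with $H=Q^{(k)}$.
\end{proof}

\begin{Remark}
Both elementary inequalities used above are already contained in the theorem. For $n=m=q=k=1$, $Q=1$, $A=0$ and $\Phi(t,y)=y$, the theorem with $\eta_1=-B^2-C^2$ and $\eta_2=0$ says that $-2BC\leq B^2+C^2$.

For Lemma~\ref{lem:schur}, add a multiple of $I$ to $S$ so that $S+I=F^2$ for some symmetric $F$. Take $Q=C=I$, $B=-F$, $A=-(F^2+I)/2$ and $\Phi(t,y)=Fy$. Then $J=S/2$, and \eqref{eq:ari} and~\eqref{eq:gainC} hold with $\eta_1=0$ and $\eta_2=-\sum_{i=1}^k\lambda_i(S)$. The theorem gives $\lambda_1(S^{[k]})\leq\sum_{i=1}^k\lambda_i(S)$, and the lemma follows by~\eqref{eq:corner}.
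\end{Remark}

\section{An application: $k$-contraction in a networked system}\label{sec:net}

The main application in \citet{oom} is the network
\begin{equation}\label{eq:net}
\dot x=-Dx+W_1f(W_2x)+v,
\end{equation}
with $D=\diag(d_1,\dots,d_n)$, $W_1\in\R^{n\times m}$, $W_2\in\R^{q\times n}$, $v\in\R^n$, and a continuously differentiable $f:\R^q\to\R^m$. They write~\eqref{eq:net} as a Lurie system and tune two scalar parameters. The coordinates of Section~\ref{sec:proof} allow a direct estimate. Let $\alpha_k$ be the mean of the $k$ smallest $d_i$.

\begin{Proposition}\label{prop:net}
Let $k\in\{1,\dots,n\}$. Suppose that $\|J_f(W_2x)\|\leq L$ for all $x\in\R^n$, where $J_f$ is the Jacobian of $f$, and that
\begin{equation}\label{eq:netcond}
\eta:=k\alpha_k-L\sum_{i=1}^k\sigma_i(W_1)\sigma_i(W_2)>0.
\end{equation}
Then~\eqref{eq:net} is $k$-contractive with rate $\eta$ in the Euclidean norm.
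\end{Proposition}

\begin{Remark}
With the uniform bound $L$, the condition of \citet[Thm.~2]{oom} is that $\alpha_k>0$ and $L^2\sum_{i=1}^k\sigma_i^2(W_1)\sigma_i^2(W_2)<k\alpha_k^2$. This implies~\eqref{eq:netcond} by the Cauchy--Schwarz inequality. The use of singular values of products below follows their proof.
\end{Remark}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Fix $x$. The Jacobian is $J=-D+M$, where $M:=W_1J_f(W_2x)W_2$. Choose an orthogonal $V$ that diagonalizes $J+J^T$ in non-increasing order. Using \eqref{eq:sim} and~\eqref{eq:diag}, and then applying Lemma~\ref{lem:schur} to $-VDV^T$ and to the symmetric part of $VMV^T$, we get
\[
\mu_2(J^{[k]})=\sum_{i=1}^k(VJV^T)_{ii}\leq-k\alpha_k+\sum_{i=1}^k\lambda_i\Big(\frac{M+M^T}{2}\Big).
\]
We now use three standard inequalities \citep[Secs.~3.1 and~3.3]{horn}, valid for any square $M$ and any product $YZ$:
\[
\lambda_i\Big(\frac{M+M^T}{2}\Big)\leq\sigma_i(M),\qquad
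\sum_{i=1}^k\sigma_i(YZ)\leq\sum_{i=1}^k\sigma_i(Y)\sigma_i(Z),\qquad
\sigma_i(YZ)\leq\sigma_i(Y)\|Z\|.
\]
The first two give $\mu_2(J^{[k]})\leq-k\alpha_k+\sum_{i=1}^k\sigma_i(W_1J_f)\sigma_i(W_2)$. By the third, this is at most $-\eta$.
\end{proof}

\begin{Example}
\citet{oom} consider the Hopfield network $\dot x=-\alpha x+W\tanh(x)$, where $\tanh$ acts entrywise and
\[
W=\begin{bmatrix}0&1&1\\0&0&1\\1&0&0\end{bmatrix}.
\]
Their condition gives $2$-contraction for $\alpha>\frac12\sqrt{5+\sqrt5}\approx1.345$. Here $L=1$, $\sigma_1(W)=(1+\sqrt5)/2$ and $\sigma_2(W)=1$, so Proposition~\ref{prop:net} gives it for $\alpha>(3+\sqrt5)/4\approx1.309$. The added range contains $\alpha=1.32$, where $\det(\alpha I-W)=\alpha^3-\alpha-1<0$. For this value the Jacobian at the equilibrium $x=0$ has a positive eigenvalue, so the network is $2$-contractive but not $1$-contractive in any norm.
\end{Example}

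\section{Conclusion}\label{sec:conc}

We proved the sufficient condition of Ofir, Ovseevich and Margaliot for $k$-contraction of a Lurie system by one change of coordinates and the addition of three scalar inequalities. At each point, the proof uses the $k$-ARI only on one $k$-dimensional subspace, namely one on which the closed loop has its largest rate of volume growth. It would be interesting to find classes of nonlinearities for which these subspaces can be located in advance, since the condition on the plant could then be restricted to them.

\end{document}
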